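# An approximation scheme for minimum cost globally rigid subgraphs in Euclidean and doubling metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is globally rigid in $\mathbb R^d$ if every generic placement of its vertices in $\mathbb R^d$ is determined, up to congruence, by its edge lengths. Jordán and Mihálykó introduced the problem of finding a cheapest globally rigid graph on the points of a finite metric space. They gave constant factor approximations and asked whether Euclidean costs allow a polynomial time approximation scheme. We give such a scheme for every fixed $d$. It is deterministic, it works in every metric of bounded doubling dimension, and it also applies to redundant rigidity. For every $d$ we also show that both problems are NP-hard for points in Euclidean 3-space, and that they have no fully polynomial scheme there unless P = NP.

## 1 Introduction

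Let $G=(V,E)$ be a simple graph. A map $p:V\to\mathbb R^d$ is a *realization* of $G$. It is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Another realization $p'$ is *equivalent* to $p$ if it gives every edge the same length, and *congruent* to $p$ if it gives every vertex pair the same distance.

We call $G$ *globally rigid in* $\mathbb R^d$ if, for every generic $p$, all realizations equivalent to $p$ are congruent to $p$. We call $G$ *rigid* if this holds for the realizations in some neighbourhood of $p$. A rigid graph that stays rigid after the deletion of any one edge is *redundantly rigid*. In network localization, global rigidity is the condition under which a set of distance measurements determines a generic network.

### 1.1 The problem and the results

The input of the metric *minimum cost globally rigid spanning subgraph* problem (MCGRSS) is a set $V$ of $n\ge d+2$ points with a metric $c$. We look for a graph $(V,E)$ which is globally rigid in $\mathbb R^d$ and minimizes $\sum_{uv\in E}c(uv)$. The version for redundant rigidity is denoted by MCRRSS. In the Euclidean case the coordinates of the points serve only to define $c$. Feasibility is a property of the graph.

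A metric has *doubling dimension* at most $\kappa$ if every set $X$ can be partitioned into at most $2^\kappa$ sets of diameter at most $\operatorname{diam}(X)/2$. Subsets of an $m$-dimensional normed space have doubling dimension $O(m)$.

**Theorem 1.1.** *Fix $d\ge1$, $\kappa$ and $\varepsilon>0$. There is a deterministic polynomial time $(1+\varepsilon)$-approximation algorithm for MCGRSS in $\mathbb R^d$ on metrics of doubling dimension at most $\kappa$. The same holds for MCRRSS.*

This covers Euclidean costs in every fixed dimension, and so answers the question in [14, Section 7]. The exponent of the running time depends on $d$, $\kappa$ and $\varepsilon$. In this generality one cannot expect an exact algorithm, or a running time polynomial in $1/\varepsilon$.

**Theorem 1.2.** *For every fixed $d\ge1$, MCGRSS and MCRRSS in $\mathbb R^d$ are NP-hard for points in Euclidean 3-space. Neither has a fully polynomial time approximation scheme on these inputs unless P = NP.*

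### 1.2 Previous work

For $d=1$, global rigidity is 2-connectivity, and Czumaj and Lingas [8] gave an approximation scheme for Euclidean costs. For $d=2$, Jordán and Mihálykó [14] obtained ratio 2 for metric costs and ratio 1.61 for points in the Euclidean plane. For $d\ge3$ their ratio for metric costs is $d+2d/(d-1)$ on large inputs, improved to $4+\varepsilon$ when $d=3$. We know of no earlier approximation scheme for any $d\ge2$.

Subsequent work concerns other cost functions. For $d=2$, Jordán and Villányi [15] gave a 5-approximation for arbitrary costs, and Király and Mihálykó [16] solved the unit cost augmentation problem for rigid graphs. Garamvölgyi and Jordán [9] bounded the size of minimally globally rigid graphs in all dimensions.

Global rigidity can be tested deterministically in the plane [12] and by a randomized algorithm in every dimension [10]. Rigidity in $\mathbb R^3$ has recently received a characterization [13] and a deterministic algorithm [20]. No deterministic polynomial test for global rigidity is known for general $d$, and Theorem 1.1 does not need one.

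### 1.3 The method

Geometric approximation schemes usually bend edges so that they pass through a few portals [2, 19]. This is not available here, because a path of two edges does not fix the distance between its ends. We use three ideas instead.

First, an edge can be replaced by a globally rigid graph that respects a hierarchy of nets, at a constant factor in cost. It suffices to do this for edges carrying a small fraction of the optimum (Section 3).

Second, once a set of vertices spans a complete graph, its members can exchange their outside edges without changing the isomorphism type. This lets us cut off dense regions without knowing where the long edges of a good solution end (Section 4).

Third, the remaining instances have near-optimal solutions of bounded treewidth. We find one by searching simultaneously for a graph, a realization and a stress over a small finite field (Section 5).

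The division into dense and sparse regions is due to Bartal, Gottlieb and Krauthgamer [4], who also work with net-respecting solutions. Several representatives per net point are used in fault-tolerant spanners [18], and graph powers are used in [14]. Reduction modulo a prime appears in the randomized test of [10]. Dynamic programming over separators and their components goes back to [1].

## 2 Rigid and globally rigid graphs

The dimension $d$ is fixed throughout, and $D=\binom{d+1}2$. The complete graph on $X$ is denoted by $K(X)$.

The following definitions make sense for $p:V\to\mathbb F^d$ over any field $\mathbb F$. The *rigidity matrix* $R(G,p)$ has a row for each edge $uv$. This row has $p(u)-p(v)$ in the $d$ columns of $u$, has $p(v)-p(u)$ in those of $v$, and is zero elsewhere. For $\omega:E\to\mathbb F$ define the matrix $\Omega$ by
$$(\Omega y)(v)=\sum_{uv\in E}\omega(uv)\,(y(v)-y(u)).$$
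We call $\omega$ a *stress* if $\Omega p=0$, or equivalently, if $\omega^TR(G,p)=0$.

**Theorem 2.1.** *Let $G$ have $n\ge d+2$ vertices and let $p$ be a generic real realization.*

(i) [3] *The rank of $R(G,p)$ is at most $dn-D$, with equality if and only if $G$ is rigid. Hence a rigid graph is redundantly rigid if and only if it has a nowhere zero stress.*

(ii) [5, 10] *$G$ is globally rigid if and only if it has a stress with $\operatorname{rank}\Omega\ge n-d-1$.*

(iii) [11] *If $G$ is globally rigid, then it is redundantly rigid.*

A rigid graph on at most $d+1$ vertices is complete. We treat the two problems together, and *feasible* means globally rigid or redundantly rigid, according to the problem. Adding edges preserves feasibility. The next lemma is standard.

**Lemma 2.2.** *Let $G$ be feasible.*

(i) *If $G'$ is feasible and shares at least $d+1$ vertices with $G$, then $G\cup G'$ is feasible.*

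(ii) *If $J$ is globally rigid, $V(J)\subseteq V(G)$, and $F$ is a set of edges with both ends in $V(J)$, then $(G-F)\cup J$ is feasible.*

(iii) *Let $Z\subseteq U\subseteq V(G)$ with $|Z|\ge d+2$. If $Z$ contains every vertex of $U$ that has a neighbour outside $U$, then $G[U]\cup K(Z)$ is feasible.*

*Proof.* Consider global rigidity first. Part (i) holds because an isometry is determined by $d+1$ generic points. In (ii), the edges of $J$ determine the lengths of the edges in $F$. For (iii), let $p$ be generic and let $p'$ be an equivalent realization of $G[U]\cup K(Z)$. After applying an isometry, $p'$ agrees with $p$ on $Z$. Extending it by $p$ outside $U$ gives an equivalent realization of $G$, which must be congruent to $p$.

The same arguments, applied near $p$, prove the three statements for rigid graphs, with $J$ only assumed rigid. For redundant rigidity, delete an arbitrary edge $f$ and apply these versions. In (ii), either $J$ is complete and no edge is lost, or $J-f$ is rigid by Theorem 2.1(iii). In (iii), we also use that $K(Z)-f$ is rigid. ∎

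### 2.1 Nets and cells

We assume that $\kappa\ge2$ is an integer and that all distances are rational and at least 1. Euclidean distances can first be rounded up to multiples of a small unit. This preserves the triangle inequality, changes costs by a factor of at most $1+\varepsilon$, and at most doubles $\kappa$.

Repeated partitioning shows that a set of diameter at most $\Delta$, with pairwise distances at least $\delta\le\Delta$, has at most $(2\Delta/\delta)^\kappa$ points. Let $\operatorname{mst}(X)$ be the cost of a minimum spanning tree on $X$. Repeatedly removing one point of a closest pair gives the known bound [19]
$$\operatorname{mst}(X)\le4|X|^{1-1/\kappa}\operatorname{diam}(X).\tag{1}$$
Shortcutting a doubled tree gives a Hamilton path on $X$ of cost at most $2\operatorname{mst}(X)$. In particular $\operatorname{mst}(X')\le2\operatorname{mst}(X)$ whenever $X'\subseteq X$.

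Let $N_0=V$, and let $N_j$ be a maximal subset of $N_{j-1}$ with pairwise distances at least $2^j$. Map each point of $N_{j-1}$ to a nearest point of $N_j$. Composing these maps gives $\pi_j:V\to N_j$ with $c(v,\pi_j(v))<2^{j+1}$. The first index $L$ with $|N_L|=1$ is polynomial in the input size.

The *$j$-cells* of a set $P\subseteq V$ are the non-empty sets $P\cap\pi_j^{-1}(x)$. We call $x$ the *centre* of the cell. The 0-cells are singletons, and each $j$-cell lies in a $(j+1)$-cell and has diameter less than $4\cdot2^j$. The packing bound, applied to the centres, shows that
$$\text{a set of diameter at most }t\,2^j\text{ meets at most }(2t+8)^\kappa\ j\text{-cells.}\tag{2}$$

Two $j$-cells are *adjacent* if their centres are at distance at most $5\cdot2^j$. An edge $uv$ is *$j$-long* if $c(\pi_j(u),\pi_j(v))>5\cdot2^j$. Every $j$-long edge costs more than $2^j$, and every edge of cost at least $9\cdot2^j$ is $j$-long.

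## 3 Structural properties of near-optimal solutions

Fix a linear order on $V$ and let $P\subseteq V$. The *$j$-representatives* of $P$ are the first $d+1$ points of each $j$-cell of $P$. Here and below we take the whole cell if it has too few points. A $j$-representative is also an $i$-representative for all $i\le j$.

Consider a graph with vertices in $P$. A *$j$-defect* at a vertex $v$ is a $j$-long edge incident with $v$, where $v$ is not a $j$-representative. The graph is *clean* in $P$ if it has no $j$-defect for any $j$. Put
$$a=100\binom{2d+2}2\binom{d+2}2.$$

**Lemma 3.1.** *For every non-empty $X\subseteq P$ there is a connected graph $J(X)$, clean in $P$, with $X\subseteq V(J(X))\subseteq P$ and $c(J(X))\le a\operatorname{mst}(X)$, which has the following property. If $G$ is a graph on $P$ and $G\cup K(X)$ is feasible, then $G\cup J(X)$ is feasible.*

*Proof.* We first treat a single pair $u,v$. Let $h=\lceil\log_2c(uv)\rceil$, and let $R_i(x)$ be the set of representatives of the $i$-cell containing $x$. Let $J_{uv}$ be the union of the complete graphs
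$$K(R_h(u)\cup R_h(v))\quad\text{and}\quad K(R_i(x)\cup R_{i+1}(x))\qquad(0\le i<h,\ x\in\{u,v\}).$$
It contains $u$ and $v$, since $R_0(x)=\{x\}$.

Add these complete graphs in decreasing order of $i$. If $R_i(x)\not\subseteq R_{i+1}(x)$, then $|R_{i+1}(x)|=d+1$. Thus $J_{uv}$ is globally rigid by Lemma 2.2(i).

The ends of an edge of $K(R_i(x)\cup R_{i+1}(x))$ are $j$-representatives for $j\le i$, and they lie in one $j$-cell for $j>i$. The ends of an edge of $K(R_h(u)\cup R_h(v))$ are $j$-representatives for $j\le h$. For $j>h$ such an edge is not $j$-long, because $uv$ is not. Hence $J_{uv}$ is clean. Its cost is at most
$$\binom{2d+2}2\Big(9\cdot2^h+2\sum_{i<h}2^{i+3}\Big)\le50\binom{2d+2}2c(uv).$$

Now take a Hamilton path on $X$ of cost at most $2\operatorname{mst}(X)$, and join all pairs at most $d+1$ steps apart. The resulting graph $W$ is globally rigid by Lemma 2.2(i), and $c(W)\le2\binom{d+2}2\operatorname{mst}(X)$. Let $J(X)$ consist of the vertex set $X$ together with the graphs $J_{uv}$ for $uv\in E(W)$. By Lemma 2.2(ii), we may replace $K(X)$ by $W$, and then each edge $uv$ of $W$ by $J_{uv}$, without losing feasibility. ∎

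Fix a rational $0<\varepsilon\le1/5$ and put
$$b=(64a)^\kappa,\qquad s=\lceil\log_2(8ab/\varepsilon)\rceil,\qquad r=sb.$$
A graph on $P$ is *$j$-tame* if, for every $i\ge j$, the vertices of each $i$-cell have at most $r$ $i$-defects in total.

For $|P|\ge d+2$, let $\operatorname{opt}(P)$ be the minimum cost of a feasible graph on $P$, and let $\operatorname{opt}_j(P)$ be the minimum over $j$-tame feasible graphs. Then
$$\operatorname{mst}(P)\le\operatorname{opt}(P)\le\operatorname{opt}_{j+1}(P)\le\operatorname{opt}_j(P).\tag{3}$$

**Lemma 3.2.** $\operatorname{opt}_0(P)\le(1+\varepsilon)\operatorname{opt}(P)$.

*Proof.* Let $G$ be optimal. Say that an edge $e$ has *class* $i$ if $2^i\le c(e)<2^{i+1}$.

Suppose that $N\ge1$ edges of class $i$ have an end in a given $i$-cell. Their ends form a set $X$ with $|X|\le2N$ and diameter at most $8\cdot2^i$. We could replace these edges by $J(X)$, so optimality and (1) give
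$$N2^i\le a\operatorname{mst}(X)\le64a\,N^{1-1/\kappa}\,2^i.$$
Therefore $N\le b$.

An edge $e$ of class $i$ is *dominated* by an edge $f$ if $f$ has class at least $i+s$ and some $i$-cell contains an end of each. If $f$ has class $m$, the edges it dominates have total cost at most
$$\sum_{i\le m-s}2b\cdot2^{i+1}\le8b\,2^{m-s}\le\frac\varepsilon a\,c(f).$$
Replace every dominated edge $uv$ by $J(\{u,v\})$. The result is feasible and costs at most $(1+\varepsilon)c(G)$.

Every $j$-defect in a $j$-cell $C$ is now an undominated edge of $G$ of class at least $j$. Let $i$ be the least class among these edges. Since $C$ lies in an $i$-cell, they all have class less than $i+s$. Each of these $s$ classes contributes at most $b$ edges, so the new graph is 0-tame. ∎

## 4 Cutting off dense regions

Let $A$ be a union of $m$ of the $j$-cells of $P$. A cell of $A$ is a *boundary cell* if it is adjacent to a $j$-cell of $P$ outside $A$. Otherwise it is an *inner cell*. The *interface* of $A$ consists of all points of the boundary cells and the first $d+1+r$ points of each inner cell.

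**Lemma 4.1.** *Let $X$ be the interface of $A$, suppose that $X\ne A$, and put $P'=(P-A)\cup X$. Then $|X|\ge d+2$ and*
$$\operatorname{opt}(A)+\operatorname{opt}_j(P')\le\operatorname{opt}_j(P)+2a\big(\operatorname{mst}(X)+4rm2^j\big).$$

*Proof.* Since $X\ne A$, some cell contributes $d+1+r$ points to $X$.

Let $G$ attain $\operatorname{opt}_j(P)$. All edges from an inner cell to $P-A$ are $j$-long, so at most $r$ of them start at non-representatives of that cell. Hence there is a set $Z\subseteq A$ such that:

- $Z$ contains the $j$-representatives in $A$;
- $Z$ contains every vertex of $A$ with a neighbour outside $A$;
- $|Z\cap C|=|X\cap C|$ for every $j$-cell $C$ of $A$.

Let $\sigma:Z\to X$ be a bijection that preserves $j$-cells and fixes $Z\cap X$. It moves at most $rm$ points, each by less than $4\cdot2^j$. At most $rm$ edges join these points to $P-A$.

By Lemma 2.2(iii), $G[A]\cup K(X\cup Z)$ is feasible. Lemma 3.1, applied within $A$, gives
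$$\operatorname{opt}(A)\le c(G[A])+a\big(\operatorname{mst}(X)+4rm2^j\big).$$

Let $G_0$ be the graph on $(P-A)\cup Z$ formed by the edges of $G$ outside $G[A]$. Again by Lemma 2.2(iii), $G_0\cup K(Z)$ is feasible. Rename each $z\in Z$ as $\sigma(z)$, and let $G_0'$ be the resulting graph on $P'$. Then $G_0'\cup K(X)$ is isomorphic to $G_0\cup K(Z)$, so it is feasible. Consequently $G_0'\cup J(X)$ is feasible, where $J(X)$ is taken in $P'$.

For $i\ge j$, the sets $P$ and $P'$ have the same $i$-representatives. The map $\sigma$ fixes these and preserves $i$-cells. As $J(X)$ is clean, the graph $G_0'\cup J(X)$ is $j$-tame. Thus
$$\operatorname{opt}_j(P')\le c(G_0)+4rm2^j+a\operatorname{mst}(X).$$
The lemma follows by adding the two bounds. ∎

We next choose $A$ so that the error term is small compared with $\operatorname{mst}(A)$.

**Lemma 4.2.** *For every set $A$ and every $j$, the sum of $\operatorname{mst}(C)$ over the $j$-cells $C$ of $A$ is at most $2\cdot16^\kappa\operatorname{mst}(A)$.*

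*Proof.* Traverse a Hamilton path on $A$ of length $\lambda\le2\operatorname{mst}(A)$ at unit speed. Let $I_C$ be the set of times $\tau\in[0,\lambda]$ such that a point of $C$ is visited during $[\tau-4\cdot2^j,\tau]$.

The distance between two consecutively visited points of $C$ is at most the time between the visits, and also at most $4\cdot2^j$. Hence $\operatorname{mst}(C)$ is at most the measure of $I_C$. By (2), each $\tau$ lies in at most $16^\kappa$ of the sets $I_C$. ∎

Let $\eta=\varepsilon/(8a\cdot16^\kappa)$, and choose a positive integer $t_0$ with $(1+\eta)^{t_0}>(20t_0)^\kappa$. Put
$$m_0=(20t_0)^\kappa,\qquad q=8am_0(4d+8r+10t_0+4)/\varepsilon.$$
A $j$-cell $C$ is *heavy* if $\operatorname{mst}(C)>q2^j$.

**Lemma 4.3.** *If $P$ has a heavy $j$-cell, then we can find in polynomial time a union $A$ of $j$-cells with $\operatorname{diam}(A)\le(10t_0+4)2^j$ and with interface $X\ne A$, such that $P'=(P-A)\cup X$ satisfies*
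$$(1-\varepsilon)\operatorname{opt}(A)+\operatorname{opt}_j(P')\le\operatorname{opt}_j(P).$$

*Proof.* Let $C_0$ be a $j$-cell with maximum $\operatorname{mst}(C_0)$. Let $A_t$ be the union of the $j$-cells whose centres are within $5t2^j$ of the centre of $C_0$, and let $w_t$ be the sum of $\operatorname{mst}(C)$ over these cells.

The set $A_{t_0}$ has at most $m_0$ cells, so $w_{t_0}\le m_0w_0<(1+\eta)^{t_0}w_0$. Hence $w_t\le(1+\eta)w_{t-1}$ for some $1\le t\le t_0$. Take $A=A_t$, which satisfies the diameter bound.

No boundary cell of $A$ lies in $A_{t-1}$. By Lemma 4.2, minimum spanning trees on the boundary cells therefore cost at most $\eta w_t\le\frac\varepsilon{4a}\operatorname{mst}(A)$ in total. Connect the points of $X$ within each inner cell, and then connect the cells to each other. This gives
$$\operatorname{mst}(X)\le\frac\varepsilon{4a}\operatorname{mst}(A)+m_0\big(4(d+r)+10t_0+4\big)2^j.$$
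Since $\operatorname{mst}(A)\ge\operatorname{mst}(C_0)/2>q2^{j-1}$, we obtain
$$2a\big(\operatorname{mst}(X)+4rm_02^j\big)\le\frac\varepsilon2\operatorname{mst}(A)+\frac\varepsilon4\,q2^j\le\varepsilon\operatorname{mst}(A).$$
In particular $X\ne A$. Now apply Lemma 4.1 and (3). ∎

## 5 Thin instances

Put $Q=(2q+1)(40t_0+24)^\kappa$. We call $P$ *thin* if $\operatorname{mst}(X)\le Q\operatorname{diam}(X)$ for all non-empty $X\subseteq P$. In this section we find a feasible graph of cost at most $\operatorname{opt}_0(P)$ on any thin set $P$ with at least $d+2$ points.

### 5.1 Bounded treewidth

A *bramble* in a graph is a family of non-empty connected vertex sets, any two of which intersect or are joined by an edge. Seymour and Thomas [17] proved that the treewidth is less than $k$ if every bramble can be hit by at most $k$ vertices. Let
$$r'=328^\kappa(d+1+r),\qquad k=\lceil32^\kappa(30aQ+2r')\rceil.$$

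**Lemma 5.1.** *Let $P$ be thin with $|P|\ge d+2$. In polynomial time we can find a spanning tree $H$ on $P$, of maximum degree at most three, such that $G\cup H$ has treewidth less than $k$ whenever $G$ attains $\operatorname{opt}_0(P)$.*

*Proof.* Let $T$ be a cheapest clean spanning tree on $P$. It exists by Lemma 3.1. It can be found greedily, since a graph is clean exactly when each of its edges is.

Root $T$. For a non-root vertex $u$, let $f(u)$ be its parent and put $w(u)=c(u,f(u))$. Order the children of each vertex by non-decreasing $w$. Let $g(u)$ be the sibling preceding $u$, or $f(u)$ if $u$ is the first child. The edges $ug(u)$ form a spanning tree $H$ of maximum degree at most three. Both $u$ and $g(u)$ are within distance $w(u)$ of $f(u)$.

Let $G$ attain $\operatorname{opt}_0(P)$. Replacing the edges induced by a set $X$ with $J(X)$ keeps $G$ feasible and 0-tame. The same replacement keeps $T$ connected and clean. By minimality,
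$$c(G[X])\le aQ\operatorname{diam}(X)\quad\text{and}\quad c(T[X])\le aQ\operatorname{diam}(X).\tag{4}$$

For $B\subseteq P$, let $\partial B$ be the set of vertices of $B$ that have a neighbour outside $B$ in $G\cup H$.

*Claim.* For every $j$-cell $C$ there is a $\tau\in[0,2^j)$ such that the set $B_C=\{v\in P:c(v,C)\le\tau\}$ satisfies $|\partial B_C|\le30aQ+2r'$.

Let $X$ be the set of points of $P$ within distance $3\cdot2^j$ of $C$. Its diameter is at most $10\cdot2^j$.

First consider the edges $e$ of $G$ with $c(e)\le2^j$ and the edges $ug(u)$ of $H$ with $w(u)\le2^j$. Choose $\tau$ uniformly at random. An edge of the first kind can leave $B_C$ only if it lies in $G[X]$, and it does so with probability at most $c(e)/2^j$. An edge of the second kind can leave $B_C$ only if $uf(u)$ lies in $T[X]$, and it does so with probability at most $2w(u)/2^j$. By (4), we can fix $\tau$ so that at most $30aQ$ of these edges leave $B_C$.

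Call a vertex *exposed* if it is incident with an edge of $G\cup T$ of cost more than $2^j$. Then $X$ contains at most $r'$ exposed vertices. Indeed, for $j<4$ we have $|X|\le r'$. For $j\ge4$, such edges are $(j-4)$-long. The set $X$ meets at most $328^\kappa$ of the $(j-4)$-cells by (2), and each of them has at most $d+1+r$ exposed vertices.

Any vertex of $\partial B_C$ not yet counted is an unexposed end of an edge $ug(u)$ with $w(u)>2^j$. As $u$ and $f(u)$ are exposed, this vertex is $g(u)$, and it is the last child of $f(u)$ with $w\le2^j$. It is therefore determined by $f(u)$, which is an exposed vertex of $X$. There are at most $r'$ such vertices, and the claim follows.

Now take a non-empty bramble in $G\cup H$. Choose the least $j$ such that, for some $j$-cell $C$, the set $B_C-\partial B_C$ contains a member $Y_0$ of the bramble. Such a $j$ exists, since $B_C=P$ at level $L$. Also $j\ge1$, since $B_C=\partial B_C$ at level 0.

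The diameter of $B_C$ is at most $12\cdot2^{j-1}$, so it meets at most $32^\kappa$ of the $(j-1)$-cells. Every member $Y$ of the bramble intersects $Y_0$ or has an edge to it. Hence $Y$ meets $B_C$, and so it meets one of these cells, say $C'$. Since $Y$ is connected and is not contained in $B_{C'}-\partial B_{C'}$, it meets $\partial B_{C'}$. The union of these sets $\partial B_{C'}$ has at most $k$ vertices and hits the bramble. ∎

### 5.2 Certificates over small fields

Let $G$ have $n\ge d+2$ vertices. A *certificate* for $G$ over a field $\mathbb F$ is a pair $(p,\omega)$ such that $R(G,p)$ has rank $dn-D$, the vector $\omega$ is a stress, and

- $\operatorname{rank}\Omega\ge n-d-1$, in the case of global rigidity;
- $\omega$ is nowhere zero, in the case of redundant rigidity.

Let $\Pi_n$ consist of the first $5d^2n^3+1$ primes greater than $dn^3$. These primes are bounded by a polynomial in $n$.

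**Lemma 5.2.** *If $G$ has a certificate over some field, then $G$ is feasible. If $G$ is feasible, then it has a certificate over $\mathbb F_\ell$ for some $\ell\in\Pi_n$.*

*Proof.* Put $\rho=dn-D$, and let $(p,\omega)$ be a certificate over any field. Choose a non-singular $\rho\times\rho$ submatrix of $R(G,p)$, with row set $B$. Replace $p$ by a vector $x$ of indeterminates, and let $\Delta(x)\in\mathbb Z[x]$ be the determinant of this submatrix.

All minors of $R(G,x)$ of order $\rho+1$ vanish identically, by Theorem 2.1(i). So for each $e\in E-B$, Cramer's rule gives a stress $\omega^e(x)$ over $\mathbb Z[x]$ which is supported on $B+e$ and has value $\Delta(x)$ on $e$. Its entries are minors of order $\rho$, up to sign. Put
$$\omega(x,t)=\sum_{e\in E-B}t_e\,\omega^e(x).$$
The rows in $B$ are independent at $p$, so the given stress equals $\omega(p,t)$ with $t_e=\omega(e)/\Delta(p)$.

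Define $\Phi\in\mathbb Z[x,t]$ as follows. For global rigidity, multiply $\Delta$ by a minor of $\Omega(x,t)$ of order $n-d-1$ that is non-zero at the given certificate. For redundant rigidity, multiply $\Delta$ by all entries of $\omega(x,t)$.

Then $\Phi$ is a non-zero polynomial. Any point at which it does not vanish, over any field, yields a certificate over that field. Taking a real point with algebraically independent coordinates and applying Theorem 2.1 proves the first statement.

If $G$ is feasible, then it has a real certificate, from which we construct $\Phi$. The degree of $\Phi$ is at most $dn^3$. To bound its coefficients, let $\|\cdot\|$ denote the sum of the absolute values of the coefficients of a polynomial.

The entries in a row of $R(G,x)$ have total norm $4d$, so each minor has norm at most $(4d)^{dn}$. Hence each entry of $\omega(x,t)$ has norm at most $\binom n2(4d)^{dn}$, and each row of $\Omega(x,t)$ has total norm at most $n^3(4d)^{dn}$. In the two cases we get
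$$\|\Phi\|\le\big(n^3(4d)^{dn}\big)^n\quad\text{and}\quad\|\Phi\|\le\big(n^2(4d)^{dn}\big)^{n^2},$$
respectively. Both bounds are at most $2^{5d^2n^3}$.

A fixed non-zero coefficient of $\Phi$ is therefore not divisible by some $\ell\in\Pi_n$. Modulo this prime, $\Phi$ is a non-zero polynomial of degree less than $\ell$. So it is non-zero at some point over $\mathbb F_\ell$. ∎

### 5.3 Dynamic programming

**Lemma 5.3.** *Let $H$ be a tree of maximum degree at most three on a set $P$ of $n\ge d+2$ points. Suppose that some feasible graph $G$ on $P$ is such that $G\cup H$ has treewidth less than $k$. Given $H$ and $c$, we can find a feasible graph on $P$ that costs no more than any such $G$, using $n^{O(d^2k^2)}$ arithmetic operations.*

*Proof.* We run the following procedure over $\mathbb F=\mathbb F_\ell$ for each $\ell\in\Pi_n$, and return the cheapest graph found.

A *state* is a pair $(S,Z)$ of disjoint subsets of $P$ such that $|Z|\le k$ and every edge of $H$ leaving $S$ ends in $Z$. Thus $S$ is a union of components of $H-Z$, of which there are at most $3k+1$. There are $n^{O(k)}$ states.

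A *partial solution* for $(S,Z)$ is a triple $(F,p,\omega)$. Here $F$ is a graph on $S\cup Z$ in which every edge has an end in $S$. The maps $p:S\cup Z\to\mathbb F^d$ and $\omega:E(F)\to\mathbb F$ satisfy $(\Omega p)|_S=0$. For redundant rigidity we also require $\omega$ to be nowhere zero. Put
$$M=\ker R(F,p),\qquad N=\{y\in\mathbb F^{S\cup Z}:(\Omega y)|_S=0\},\qquad\varphi(y)=\big(y|_Z,(\Omega y)|_Z\big).$$
The *signature* of the partial solution is
$$\big(\,p|_Z,\ (\Omega p)|_Z,\ \dim M,\ M|_Z,\ \dim N,\ \varphi(N)\,\big).$$
It can be computed by Gaussian elimination. The subspaces in it lie in spaces of dimension at most $dk$ and $2k$, so each state has $n^{O(d^2k^2)}$ signatures.

We start with the empty partial solution for $(\emptyset,\emptyset)$. We use the following operations, whenever the result is a partial solution for a state.

- *Introduce.* Add a vertex from outside $S\cup Z$ to $Z$, with any position in $\mathbb F^d$.
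- *Forget.* Choose $v\in Z$, add any set of edges from $v$ to $Z-v$ with any values of $\omega$, and move $v$ to $S$.
- *Join.* Take the union of partial solutions for $(S_1,Z)$ and $(S_2,Z)$, where $S_1$ and $S_2$ are disjoint and non-empty and the positions agree on $Z$.

We claim that replacing an operand by one with the same state and signature affects neither the validity of an operation nor the signature of its result.

Let $(S,Z)$ be the state of that operand. No edge added to it meets $S$. So the values of $p$ and $\Omega p$ outside $S$ depend on the operand only through the first two entries of its signature.

A vector in the new space $N$ consists of a vector $y$ in the old space $N$ together with values on the added vertices, subject to the new equations. These equations, and the new map $\varphi$, involve $y$ only through the old $\varphi(y)$. Hence the new $\varphi(N)$ is determined by the old $\varphi(N)$. The new dimension is determined by this space and by $\dim N-\dim\varphi(N)$. The same argument applies to $M$, with restriction to $Z$ in place of $\varphi$. This proves the claim.

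Each operation increases $2|S|+|Z|$. We process the states in increasing order of this quantity, and keep one cheapest generated partial solution for each state and signature. This takes $n^{O(d^2k^2)}$ operations.

At the state $(P,\emptyset)$ we accept the solutions with $\dim M=D$. For global rigidity we also require $\dim N\le d+1$. Every accepted graph has a certificate, so it is feasible by Lemma 5.2.

Finally let $G$ be as in the statement, and choose $\ell\in\Pi_n$ for which it has a certificate. The graph $G\cup H$ has a nice tree decomposition with bags of size at most $k$, in which the root and leaf bags are empty [7, Chapter 7]. Each node gives a state, where $Z$ is its bag and $S$ is the set of vertices already forgotten.

Restrict the certificate to the edges meeting $S$ and the vertices in $S\cup Z$. This gives a partial solution for the node. It arises from those of the children by one of our operations, or equals one of them. By the claim and induction, the table contains a partial solution with the same signature and no greater cost. At the root this proves the lemma. ∎

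## 6 The approximation scheme

**Algorithm SplitAndCertify**

(i) Compute the maps $\pi_0,\dots,\pi_L$ and set $P=V$.

(ii) For $j=0,1,\dots,L$, carry out the following phase. While $P$ has a heavy $j$-cell, find $A$ and $X$ by Lemma 4.3, record $A$ as a *piece*, and replace $P$ by $(P-A)\cup X$.

(iii) Record the remaining set $P$ as the last piece.

(iv) Find a feasible graph on each piece by Lemmas 5.1 and 5.3. Output the union of these graphs.

Step (iv) is justified by the next lemma.

**Lemma 6.1.** *Every piece is thin and has at least $d+2$ points.*

*Proof.* Each piece either equals $V$ or contains an interface, so it has at least $d+2$ points by Lemma 4.1.

Suppose that the piece $A$ is recorded in phase $j$, where we put $j=L+1$ for the last piece. No 0-cell is heavy, so $j\ge1$. In every case $\operatorname{diam}(A)\le(10t_0+4)2^j$.

Let $Y\subseteq A$ with $|Y|\ge2$, and put $i=\min\{\lfloor\log_2\operatorname{diam}(Y)\rfloor,\ j-1\}$. Then
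$$2^i\le\operatorname{diam}(Y)\le(20t_0+8)2^i.$$
By (2), $Y$ has at most $(40t_0+24)^\kappa$ $i$-cells. Each is a subset of a cell that was not heavy at the end of phase $i$, so it has a spanning tree of cost at most $2q2^i$. Joining these trees gives $\operatorname{mst}(Y)\le Q\operatorname{diam}(Y)$. ∎

*Proof of Theorem 1.1.* Each iteration in step (ii) removes a point from $P$, so there are at most $n$ pieces. The constant $k$ depends only on $d$, $\kappa$ and $\varepsilon$. Hence the algorithm runs in deterministic polynomial time.

Let $A_1,\dots,A_m$ be the pieces in the order in which they are recorded. For $i<m$, the piece $A_i$ meets $A_{i+1}\cup\dots\cup A_m$ in its interface, which has at least $d+2$ points. Applying Lemma 2.2(i) in reverse order shows that the output is a feasible graph on $V$.

Add the inequalities of Lemma 4.3 over all iterations, using (3) between phases and for the last piece. Together with Lemma 3.2 this gives
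$$(1-\varepsilon)\sum_i\operatorname{opt}(A_i)\le\operatorname{opt}_0(V)\le(1+\varepsilon)\operatorname{opt}(V).$$
The graph found on $A_i$ costs at most $\operatorname{opt}_0(A_i)\le(1+\varepsilon)\operatorname{opt}(A_i)$. Therefore the output costs at most
$$\frac{(1+\varepsilon)^2}{1-\varepsilon}\operatorname{opt}(V)\le(1+4\varepsilon)\operatorname{opt}(V).$$
Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

## 7 Concluding remarks

The exponent in our running time is very large, and we have not tried to reduce it. It is open whether a running time of the form $f(d,\kappa,\varepsilon)\,n^{O(1)}$ is possible. Our methods rely on the doubling property and do not address arbitrary costs. The hardness proof below uses a third coordinate, so it does not settle the complexity for points in the Euclidean plane when $d\ge2$.

### 7.1 Hardness results

Call a multigraph *good* if every partition of its vertices into $t\ge2$ classes is crossed by at least $D(t-1)+1$ edges. Replace each vertex of a multigraph by a complete graph whose order is at least its degree plus $d+1$, and realize the original edges as pairwise disjoint edges. Connelly, Jordán and Whiteley [6] proved that the resulting graph is globally rigid in $\mathbb R^d$ if the multigraph is good.

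Conversely, partition the vertices of a redundantly rigid graph into sets of size at least $d+1$, and contract each set. The result is good. Indeed, suppose that a partition into $t\ge2$ unions of these sets is crossed by $x$ edges. Deleting one of them and counting ranks gives $dn-D\le dn-Dt+x-1$.

*Proof of Theorem 1.2.* We reduce from 3-SAT, where no clause contains a variable twice.

*The variables.* For each variable, take the boundary of a long rectangle of height 2 in the grid $\mathbb Z^2\times\{0\}$. Place these induced cycles far apart. Let $\Lambda$ be the set of their vertices, coloured black and white by parity. The two perfect matchings of a cycle represent the two truth values.

For each occurrence of a literal, reserve an edge of the matching that makes the literal false. Choose the reserved edges to be pairwise disjoint, leaving some vertices of each colour unused. For a clause $\gamma$, let $\Lambda_\gamma$ be the set of ends of its reserved edges. The formula is satisfiable if and only if $\Lambda$ has a perfect matching of unit edges in which some edge leaves each $\Lambda_\gamma$. Call such a matching *satisfying*.

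*The tree.* For each $\gamma$, take a binary tree whose leaves are the black points of $\Lambda_\gamma$, and another for its white points. Join their roots to a new vertex $v_\gamma$. Take two more binary trees on the unused black and the unused white points. Connect their roots by a path with one inner vertex for each clause $\gamma$, and join that vertex to $v_\gamma$ by an edge $e_\gamma$.

The resulting tree has leaf set $\Lambda$ and maximum degree three. The edge $e_\gamma$ cuts off the leaves in $\Lambda_\gamma$. Every other edge cuts off unequal numbers of black and white leaves. Hence adding a satisfying matching makes the tree 2-edge-connected.

We draw a subdivision $T$ of this tree in the grid $\mathbb Z^3$. Give each vertex its own vertical grid line. The line of a leaf passes through that leaf, and the other lines are far from the cycles and from each other. Route the $i$-th edge in the plane $z=i+1$, avoiding the lines of all other vertices, and keep only the necessary part of each line. We arrange that the route of each $e_\gamma$ contains three consecutive collinear grid edges. The total length $\lambda$ of $T$ is polynomial in the size of the formula.

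The *special segments* are the lowest grid edge above each leaf and, for each clause, the middle one of those three edges. They are pairwise disjoint, and each grid edge of $T$ meeting a special segment is collinear with it.

Divide every grid edge of $T$ into steps of length $h=1/(10|\Lambda|)$, and call the ends of the steps *sites*. We regard $T$ as a tree on the sites, so that each step defines a cut.

*The satisfiable case.* Take $D$ copies of $T$ and a satisfying matching. A partition into $t\ge2$ classes is crossed by at least $t-1$ edges of $T$, and by at least $t$ edges of $T$ plus the matching. So this multigraph is good, and its length is $D\lambda+|\Lambda|/2$.

*The unsatisfiable case.* Let $F$ be a good multigraph on the sites. Call an edge of $F$ *large* if its length is at least 1. A special segment is *missed* if no large edge crosses any of its $1/h$ cuts. Let $\mu$ be the number of missed segments, let $\nu$ be the number of large edges, and let $\xi\ge\nu$ be the total length of the large edges.

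Form a partition in which the sites of each missed segment are one class and all other sites are singletons. It has $(\lambda-\mu)/h+1$ classes. Charge an edge of $F$ the amount $h$ if it crosses this partition, and a further $h$ for each cut of a missed segment that it crosses. Since $F$ is good, the total charge is at least
$$D(\lambda-\mu)+(D+1)\mu=D\lambda+\mu.$$

A large edge is charged at most $h$. Any other edge is charged at most its length. This is clear if it crosses none of the cuts. Otherwise, since disjoint grid edges are at distance at least 1, it runs straight along $T$. If it also crosses the partition, then it covers a step outside the missed segments, which pays for that charge. Consequently $F$ has length at least
$$D\lambda+(1-h)(\mu+\xi).$$

Every leaf segment that is not missed contains an end of a large edge, so $|\Lambda|\le\mu+2\nu$. Suppose that $\mu+\xi<|\Lambda|/2+0.4$. Then $\mu=0$, $\nu=|\Lambda|/2$, and every large edge is shorter than $\sqrt2$. So the large edges project to a perfect matching of $\Lambda$ by unit edges. No clause segment is missed, so this matching is satisfying, a contradiction. Therefore $F$ has length at least $D\lambda+|\Lambda|/2+0.3$.

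*The point set.* Replace each site by a cluster of $3D+d+1$ distinct rational points. If $n$ is the total number of points, place each within distance $1/(100n^2)$ of its site. The cost of any graph on these points differs by at most $0.01$ from the length of the multigraph obtained by contracting the clusters.

Now apply the two facts stated before the proof, together with Theorem 2.1(iii). For both problems, the optimum is at most $D\lambda+|\Lambda|/2+0.01$ if the formula is satisfiable, and at least $D\lambda+|\Lambda|/2+0.29$ otherwise. The ratio of these bounds exceeds 1 by an inverse polynomial. Hence an exact polynomial algorithm, or a fully polynomial approximation scheme, would decide 3-SAT in polynomial time. ∎

## References

[1] S. Arnborg, D. Corneil, A. Proskurowski, Complexity of finding embeddings in a k-tree, *SIAM J. Algebraic Discrete Methods* 8 (1987).

[2] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, *J. ACM* 45 (1998).

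[3] L. Asimow, B. Roth, The rigidity of graphs, *Trans. Amer. Math. Soc.* 245 (1978).

[4] Y. Bartal, L.-A. Gottlieb, R. Krauthgamer, The traveling salesman problem: low-dimensionality implies a polynomial time approximation scheme, arXiv:1112.0699.

[5] R. Connelly, Generic global rigidity, *Discrete Comput. Geom.* 33 (2005).

[6] R. Connelly, T. Jordán, W. Whiteley, Generic global rigidity of body-bar frameworks, *J. Combin. Theory Ser. B* 103 (2013).

[7] M. Cygan et al., *Parameterized Algorithms*, Springer, 2015.

[8] A. Czumaj, A. Lingas, On approximability of the minimum-cost k-connected spanning subgraph problem, *Proc. SODA* 1999.

[9] D. Garamvölgyi, T. Jordán, Minimally globally rigid graphs, arXiv:2202.11617.

[10] S. Gortler, A. Healy, D. Thurston, Characterizing generic global rigidity, *Amer. J. Math.* 132 (2010).

[11] B. Hendrickson, Conditions for unique graph realizations, *SIAM J. Comput.* 21 (1992).

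[12] B. Jackson, T. Jordán, Connected rigidity matroids and unique realizations of graphs, *J. Combin. Theory Ser. B* 94 (2005).

[13] B. Jackson, S. Tanigawa, A proof of Graver's maximality conjecture, arXiv:2612.32313.

[14] T. Jordán, A. Mihálykó, Minimum cost globally rigid subgraphs, EGRES Technical Report 2019-01.

[15] T. Jordán, S. Villányi, Globally linked pairs and cheapest globally rigid supergraphs, arXiv:2401.09568.

[16] Cs. Király, A. Mihálykó, Globally rigid augmentation of rigid graphs, *SIAM J. Discrete Math.* 36 (2022).

[17] P. Seymour, R. Thomas, Graph searching and a min-max theorem for tree-width, *J. Combin. Theory Ser. B* 58 (1993).

[18] S. Solomon, From hierarchical partitions to hierarchical covers: optimal fault-tolerant spanners for doubling metrics, arXiv:1304.8135.

[19] K. Talwar, Bypassing the embedding: algorithms for low dimensional metrics, *Proc. STOC* 2004.

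[20] A deterministic polynomial time algorithm for generic rigidity in 3 dimensions, arXiv:2612.38174.
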